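\documentclass[leqno,12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\ECT}{\mathrm{ECT}_0}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Prv}{\mathrm{Pr}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\IS}{\mathrm{I}\Sigma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\rz}{\mathrel{\mathbf{r}}}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}

\begin{document}
\title{Arithmetical completeness for logics of proof and knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intuitionistic Epistemic Logic $IEL$ and Lewitzka's modal logics of proof and knowledge are motivated by informal extensions of the Brouwer--Heyting--Kolmogorov interpretation. We prove arithmetical completeness theorems for them. $IEL$ is exactly the logic, over Heyting arithmetic HA, of the operator ``$A$ follows once finitely many specified halting questions are answered''. The logic of belief $IEL^-$ is exactly the logic of ``$A$ follows from the termination of a computation that Peano arithmetic proves to terminate''. This second theorem also holds for Kleene realizability provable in HA, and it yields $IEL$ if a reliability axiom is added. Reading $\square$ as provability in a suitable true, recursively enumerable extension of HA with the disjunction property, the first operator gives exactly Lewitzka's $EL5^*$. His systems $EL5^-$ and $EL5$ are complete for interpretations by justification predicates, where theory and predicate may vary.
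\end{abstract}

\section{Introduction}

Lewitzka \cite{lew17,lew19} has developed classical modal logics in which $\square\varphi$ says that $\varphi$ has an actual proof and $K\varphi$ says that $\varphi$ is believed or known. His system $L5$ contains intuitionistic propositional logic IPC through the map $\varphi\mapsto\square\varphi$. The last theorem of \cite{lew19} extends this to the logic $IEL$ of Artemov and Protopopescu \cite{ap}: for formulas without $\square$,
\begin{equation}\label{emb}
\Gamma\vdash_{IEL}\varphi\ \Leftrightarrow\ \square\Gamma\vdash_{EL5^*}\square\varphi .
\end{equation}
Knowledge in $IEL$ comes from \emph{verification} and obeys co-reflection, $\varphi\to K\varphi$. Lewitzka's weaker systems $EL5^-$ and $EL5$ rest on \emph{justification} and give up that law.

The thesis of \cite{lew19} is that its S5-style systems are adequate and complete for reasoning about proof and knowledge. The axioms are defended there by an informal extension of the Brouwer--Heyting--Kolmogorov (BHK) interpretation, and completeness is proved for algebras and frames. This leaves open whether any definite notion of mathematical proof and verification obeys these laws and no others. For IPC the corresponding question was answered by de Jongh \cite{dj,smo}, and for classical provability by Solovay \cite{sol}.

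In this paper we answer it for intuitionistic knowledge. To an arithmetical formula $P(x)$ we attach the operator
\begin{equation}\label{op}
\K_PA\ :=\ \exists t\,\big((\forall x<t\ P(x))\to A\big).
\end{equation}
Let $\Pi$ be the set of true $\Pi_1$ sentences. We prove the following.
\begin{itemize}
\item If $P(x)$ is ``machine $x$ halts or does not halt'', then the laws of $\K_P$ provable in HA are exactly the theorems of $IEL$ (Theorem \ref{main}).
\item Let $P$ be \emph{any} $\Sigma_1$ formula such that $\forall xP(x)$ is true but unprovable in $\PA+\Pi$. Then the laws of $\K_P$ in HA are exactly those of the logic of belief $IEL^-$, and its laws in $\HA+\forall x\neg\neg P(x)$ are exactly those of $IEL$ (Theorem \ref{main}).
\item Let $P$ express the correctness of the termination proofs of a $\Sigma_1$-sound recursively enumerable (r.e.) extension of PA. Then the preceding result survives the addition of Extended Church's Thesis. So it holds for provable realizability, a formal version of BHK semantics (Theorem \ref{real}).
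\item There is one true r.e.\ extension of HA, with the disjunction and existence properties, whose classical logic of proof and knowledge under the first operator is exactly $EL5^*$ (Theorem \ref{star}). The systems $EL5^-$ and $EL5$ are complete for such theories equipped with varying justification predicates (Theorem \ref{just}).
\end{itemize}
In the first three results a single substitution of sentences for variables serves for all formulas, so we obtain arithmetical counterparts of \eqref{emb}.

The closest earlier work is Protopopescu's arithmetical interpretation of $IEL$ \cite{pro}. It passes through a classical modal logic and the Logic of Proofs into PA. Here the connectives are those of HA, and $K$ is one fixed operator. Visser and Zoethout \cite{vz} prove arithmetical completeness for a logic with co-reflection, but their modality is provability and satisfies L\"ob's axiom, which is inconsistent with $IEL$. Without $K$, completeness for provable realizability is due to Gavrilenko \cite{gav}. De Jongh and Visser \cite{djv} embed all r.e.\ prime Heyting algebras into the Lindenbaum algebra of $\HA^*$; that theory is not true, so it cannot serve for Lewitzka's combination of proof with classical truth. Our method builds on Smory\'nski's trees of models of PA \cite{smo}. The new step is to recover the epistemic accessibility relation from the way in which the numbers of one model sit inside the later ones.

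\section{An informal model of verification}

In \cite{ap}, a verification of $\varphi$ is conclusive evidence that $\varphi$ has a proof, although it need not deliver one. We make this specific. Fix a sequence of tasks $P(0),P(1),\dots$, which an agent trusts can be carried out.
\begin{itemize}
\item A proof of $K\varphi$ consists of a number $t$ and a construction that turns solutions of the first $t$ tasks into a proof of $\varphi$.
\end{itemize}
This is the ordinary BHK reading of \eqref{op}. The operator expresses belief in general. It expresses knowledge when no task is impossible, that is, when $\forall x\neg\neg P(x)$ holds.

Three examples will guide us. Task $x$ may be to decide whether machine $x$ halts. It may be to run the $x$-th Goodstein sequence to its end. Or it may be, if $x$ is a classical proof that some machine halts, to exhibit the completed computation. In the last case a verification is the testimony of a classical mathematician.

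Co-reflection is unavoidable for an operator that merely \emph{uses} its argument. Indeed, let $F(A)$ result from inserting $A$ into a fixed formula, and let $F(\top)$ be provable. Since $A$ implies $A\leftrightarrow\top$, it implies $F(A)$. To lose co-reflection an operator must depend on how $A$ is expressed, as does a predicate $J(\gn A)$. We take this as the formal difference between verification and justification.

A predicate alone cannot express knowledge, by Montague's argument \cite{mon}. Take $A\leftrightarrow\neg J(\gn A)$. From $J(\gn A)\to\neg\neg A$ we obtain $\neg J(\gn A)$ and hence $A$, so a theorem is provably unjustified. For justified knowledge we therefore use $J(\gn A)\wedge\neg\neg A$.

The idea of the completeness proof is this. A world $w$ is a model of arithmetic, and it can name only the tasks whose numbers it contains. A later world $v$ is epistemically accessible from $w$ if all these tasks are solved at $v$. But $v$ may contain new numbers whose tasks are unsolved. Thus $v$ need not be accessible from itself, and laws such as $KK\varphi\to K\varphi$ can fail.

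\section{Axiomatization and arithmetical semantics}

The set $Fm$ of formulas is built from variables $p_0,p_1,\dots$ by $\wedge,\vee,\to,\bot,\square,K$. Its $\square$-free part is $Fm_e$. We put $\neg\varphi:=\varphi\to\bot$ and $\top:=\neg\bot$. The axiom schemes are:

\medskip\noindent
\begin{tabular}{ll}
(INT) & substitution instances of theorems of IPC\\
(A1) & $\square(\varphi\vee\psi)\to\square\varphi\vee\square\psi$\\
(A2) & $\square\varphi\to\varphi$\\
(A3) & $\square(\varphi\to\psi)\to\square(\square\varphi\to\square\psi)$\\
(A4) & $\square\varphi\to\square\square\varphi$\\
(A5) & $\neg\square\varphi\to\square\neg\square\varphi$\\
(KBel) & $K(\varphi\to\psi)\to(K\varphi\to K\psi)$\\
(IntCo) & $\varphi\to K\varphi$\\
(CoRe) & $\square\varphi\to\square K\varphi$\\
(IntRe) & $K\varphi\to\neg\neg\varphi$\\
(Ref) & $\square K\varphi\to\square\varphi$
\end{tabular}
\medskip

The logic $IEL^-$ is given over $Fm_e$ by (INT), (KBel), (IntCo) and Modus Ponens. $IEL$ adds (IntRe). The axioms of $L5$ are (INT) and (A1)--(A5), and over $Fm$ we put
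\begin{align*}
EL5^-&=L5+\text{(KBel)}+\text{(CoRe)},\qquad EL5=EL5^-+\text{(IntRe)},\\
EL5^*&=L5+\text{(KBel)}+\text{(IntCo)}+\text{(IntRe)}.
\end{align*}
The theorems of a modal system are obtained by Modus Ponens from its axioms, the formulas $\square\varphi$ with $\varphi$ an axiom, and all formulas $\varphi\vee\neg\varphi$. We also consider $EL5^*+\text{(Ref)}$. The principle (Ref) is defended on informal grounds in \cite{lew20}.

In arithmetic we use primitive recursive functions freely, as a definitional extension, and write $\Sigma_1$ formulas as $\exists z\,f(\vec x,z)=0$. Let $H(x)$ be the $\Sigma_1$ formula ``machine $x$ halts on empty input''. Each $\Sigma_1$ formula is provably equivalent to $H(g(\vec x))$ for a primitive recursive $g$. For a given $P$ we abbreviate
\[
D(t):=\forall x<t\ P(x),\qquad \Rel_P:=\forall x\neg\neg P(x),
\]
so that $\K_PA$ is $\exists t(D(t)\to A)$.

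\begin{definition}
$P_H(x)$ is $H(x)\vee\neg H(x)$. A \emph{termination statement} is a $\Sigma_1$ formula $P(x)$ with $\N\vDash\forall xP(x)$. It is \emph{transcendent} if $\PA+\Pi\nvdash\forall xP(x)$.

Throughout, $U$ is a $\Sigma_1$-sound r.e.\ extension of $\PA$ with a standard proof predicate. $P_U(x)$ is the termination statement ``if $x$ is a $U$-proof of a sentence $H(\bar\imath)$, then $H(i)$''.
\end{definition}

HA proves $\Rel_{P_H}$. Lemma \ref{verify} will show that $P_U$ is transcendent. Since HA proves that every instance $D(\bar t)$ for $P_U$ is provable in $U$, the sentence $\K_{P_U}A$ is equivalent to
\[
\exists i\,\big(\Prv_U(\gn{H(\bar\imath)})\wedge(H(i)\to A)\big).
\]
Termination of Goodstein sequences is also transcendent: their length function is not provably recursive in PA \cite{kp}, and true $\Pi_1$ axioms add no provably recursive functions.

\begin{definition}
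An intuitionistic theory $T\supseteq\HA$ in the language of arithmetic is \emph{constructive} if $\N\vDash T$ and $T$ has the disjunction and numerical existence properties.

A formula $J(x)$ is a \emph{justification predicate} for $T$ if, for all sentences $A,B$,
\[
T\vdash A\ \Rightarrow\ T\vdash J(\gn A),\qquad
T\vdash J(\gn{A\to B})\to(J(\gn A)\to J(\gn B)).
\]
Its \emph{belief operator} is $A\mapsto J(\gn A)$. Its \emph{knowledge operator} is $A\mapsto J(\gn A)\wedge\neg\neg A$.
\end{definition}

\begin{definition}
Let $T$ be a theory and $F$ an operator on sentences. An \emph{interpretation} is a map $\varphi\mapsto\varphi^*$ from $Fm$ to sentences that commutes with $\wedge,\vee,\to,\bot$ and satisfies
\[
(K\varphi)^*=F(\varphi^*),\qquad
(\square\varphi)^*=\begin{cases}\top&\text{if }T\vdash\varphi^*,\\ \bot&\text{otherwise.}\end{cases}
\]
$\mathrm{Log}(T,F)$ is the set of $\varphi\in Fm$ such that $\N\vDash\varphi^*$ under every interpretation.
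\end{definition}

As in Lewitzka's $L5$-models, $\square$ takes only two values; it is not the formalized provability predicate. On $Fm_e$ an interpretation does not depend on $T$.

\begin{theorem}[Soundness]\label{sound}
\mbox{}
\begin{enumerate}
\item[(a)] For $F=\K_P$, the theory $\HA$ proves all interpretations of theorems of $IEL^-$, and $\HA+\Rel_P$ proves all interpretations of theorems of $IEL$.
\item[(b)] If $T$ is constructive and proves $\Rel_P$, then $\mathrm{Log}(T,\K_P)$ contains $EL5^*$. If $P$ is also a termination statement, it contains $EL5^*+\mathrm{(Ref)}$.
\item[(c)] If $T$ is constructive and $F$ is the belief (knowledge) operator of a justification predicate for $T$, then $\mathrm{Log}(T,F)$ contains $EL5^-$ (respectively $EL5$).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For (IntCo) take $t=0$. For (KBel) take the larger of the two witnesses. By induction, $\Rel_P$ gives $\forall t\neg\neg D(t)$, and (IntRe) follows.

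(b), (c) Since $T$ is true, it suffices to show that $T$ proves the interpretation of each axiom. For (A1) use the disjunction property, and for (A3) closure under Modus Ponens. (A2), (A4) and (A5) are immediate. The epistemic axioms other than (Ref) follow from (a) or from the conditions on $J$. For (Ref), suppose $T\vdash\K_PA$. Then $T\vdash D(\bar n)\to A$ for some $n$. For a termination statement, HA proves $D(\bar n)$, so $T\vdash A$.
\end{proof}

\section{Relational semantics built from models of arithmetic}

We first reduce the Kripke semantics of \cite{ap} to a form that can be reproduced in arithmetic.

\begin{definition}
A \emph{tree model} is a finite tree $(W,\le)$ with root $r$, in which each inner node has at least two children, together with
\begin{itemize}
\item a set of \emph{reflexive} nodes and a set of \emph{marked} edges, such that every edge into or out of a reflexive node is marked;
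\item an upward closed set of nodes for each variable, empty for all but finitely many variables.
\end{itemize}
For $w\le v$, let $wEv$ hold if the path from $w$ to $v$ contains a marked edge, or if $w=v$ is reflexive. Satisfaction is intuitionistic, and $w\vDash K\varphi$ iff $v\vDash\varphi$ whenever $wEv$.
\end{definition}

Note that $w\le w'Ev$ implies $wEv$, so satisfaction is persistent. Tree models validate $IEL^-$, and those whose leaves are all reflexive validate $IEL$.

A \emph{theory} of either logic is a subset of $Fm_e$ that contains the axioms and is closed under Modus Ponens. It is \emph{prime} if it omits $\bot$ and contains a disjunct of each of its disjunctions. As usual, a theory omitting $\varphi$ extends to a prime theory omitting $\varphi$.

\begin{lemma}\label{tree}
Let $\Delta$ be a prime theory of $IEL^-$ or $IEL$, and let $\Phi\subseteq Fm_e$ be finite and closed under subformulas. There is a tree model such that $r\vDash\varphi\Leftrightarrow\varphi\in\Delta$ for all $\varphi\in\Phi$. For $IEL$, its leaves can be taken reflexive.
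\end{lemma}

\begin{proof}
We use induction on $|\Phi\setminus\Delta|$. Make the variables in $\Phi\cap\Delta$ true at $r$. For each $\alpha\to\beta\in\Phi\setminus\Delta$ with $\alpha\notin\Delta$, choose a prime extension of $\Delta$ containing $\alpha$ and omitting $\beta$. Attach two copies of its tree to $r$.

\emph{Case 1: $K\theta\in\Phi\cap\Delta$ always implies $\theta\in\Delta$.} Make $r$ reflexive and mark all edges out of it.

\emph{Case 2: there is $K\theta_0\in\Phi\cap\Delta$ with $\theta_0\notin\Delta$.} Leave $r$ irreflexive, and mark those of the new edges that lead to reflexive nodes. The set $\Delta^K=\{\theta\mid K\theta\in\Delta\}$ is a theory containing $\Delta\cup\{\theta_0\}$. For each $\theta\in(\Phi\cup\{\bot\})\setminus\Delta^K$, choose a prime extension of $\Delta^K$ omitting $\theta$, and attach two copies of its tree by marked edges. For $IEL$ we have $\bot\notin\Delta^K$, so $r$ is not a leaf.

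Every child of $r$ satisfies $\Phi\cap\Delta$. The claim now follows by induction on $\varphi$, the propositional steps being the usual ones. Let $\varphi=K\theta$. In Case 1, $K\theta$ is equivalent to $\theta$ both at $r$ and for membership in $\Delta$. In Case 2, if $K\theta\notin\Delta$, a child behind a marked edge refutes $\theta$. Suppose $K\theta\in\Delta$ and $rEv$, and let $c\le v$ be a child of $r$. If the edge to $c$ is unmarked, then $cEv$ and $c\vDash K\theta$. If it is marked, then $c$ is reflexive or comes from an extension of $\Delta^K$, so $c\vDash\theta$. Either way $v\vDash\theta$.
\end{proof}

In particular we recover the known decidability of both logics.

For models of PA, write $M\lhd M'$ if $M'$ is an end extension of $M$, possibly equal to $M$, and $M'$ together with the inclusion has a copy definable in $M$ with parameters. This relation is transitive. We use two classical facts \cite{hp,kaye}.
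\begin{itemize}
\item \emph{Reflection.} For each standard $k$ and each formula $\theta$, PA proves $\forall\vec x\,(\Prv_{\IS_k}(\gn{\theta(\bar x_1,\dots,\bar x_n)})\to\theta(\vec x))$.
\item \emph{Arithmetized completeness.} Let $M\vDash\PA$. Let $X$ be a set of sentences of $M$, possibly with a new constant, that is definable in $M$, contains the standard axioms of PA, and is consistent according to $M$. Then there is $M'\rhd M$ such that $M'\vDash\theta(a_1,\dots,a_n)$ whenever $\theta$ is standard, $\vec a\in M$ and $\theta(\bar a_1,\dots,\bar a_n)\in X$.
\end{itemize}

Assign models $M_w\vDash\PA$ to the nodes of a finite tree, with $M_w\lhd M_v$ for every edge from $w$ to $v$. We call the resulting first-order Kripke model an \emph{arithmetical tree} and write $\Vdash$ for its forcing relation. A formula is \emph{negative} if it contains neither $\vee$ nor $\exists$.

\begin{lemma}[Smory\'nski \cite{smo}]\label{smor}
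An arithmetical tree forces $\HA$. A $\Sigma_1$ formula is forced at $w$ iff it is true in $M_w$. A negative formula is forced at $w$ iff it is true in $M_m$ for all leaves $m\ge w$.
\end{lemma}

\begin{proof}
The finitely many models above $v$ and their inclusions are definable in $M_v$. So for each formula $A$ the set $\{t\in M_v\mid v\Vdash A(t)\}$ is definable in $M_v$, and induction applies to it. This gives the induction scheme, and the other axioms are immediate. Atomic formulas are absolute between the models, which gives the second assertion. For the third, negative formulas are stable under double negation in HA, and forcing at leaves is classical.
\end{proof}

We need three ways of extending a model. The first gives it a label and is a variant of the universal algorithm of Woodin and Hamkins \cite{ham}.

\begin{lemma}\label{label}
There is a formula $G(y)$ with $\PA\vdash\exists!y\,G(y)$ and $\N\vDash G(0)$ that has the following property. For every nonstandard $M\vDash\PA$ and $j\in\N$ there is a proper extension $M'\rhd M$ that satisfies $G(j)$ and all $\Pi_2$ formulas, with parameters in $M$, that are true in $M$.
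\end{lemma}

\begin{proof}
Let $\mathrm{Tr}$ be a universal $\Pi_2$ formula, and consider the definable theories
\[
X(k,j)=\IS_k+\{\mathrm{Tr}(\bar n)\mid\mathrm{Tr}(n)\}+G(\bar\jmath).
\]
By diagonalization, let $G(y)$ say that $y$ is the second entry of the lexicographically least pair $(k,j)$ for which $X(k,j)$ is inconsistent, and that $y=0$ if there is no such pair.

For standard $k$, PA proves that every $X(k,j)$ is consistent. For otherwise the least pair $(k',j')$ has $k'\le k$, and $G(j')$ holds. Then $\IS_k$ refutes a true instance of the formula $(\forall n\in s\ \mathrm{Tr}(n))\wedge G(y)$, contrary to reflection. In particular $\N\vDash G(0)$.

By overspill, $X(k,j)$ is consistent in $M$ for some nonstandard $k$. It remains so after adding $c>\bar n$ for all $n\in M$, with $c$ a new constant. Apply arithmetized completeness.
\end{proof}

This extension preserves the truth values of $\Sigma_1$ formulas with parameters in $M$, and of $\Pi_2$ sentences. The second kind of extension makes a new machine halt while leaving the machines below a given bound unchanged. It uses Kripke's flexible formulas \cite{kri}.

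\begin{lemma}\label{switch}
Let $I$ be an initial segment of $M$, both nonstandard models of $\PA$, and let $a\in I$. There is a $\Sigma_1$ formula $\rho(y)$ with parameters in $I$ that has, provably in $\PA$, at most one solution, and has none in $M$. Moreover, for each $j\in\N$ there is $M'\rhd M$ that satisfies $\rho(j)$ and agrees with $M$ on $H(i)$ for all $i<a$.
\end{lemma}

\begin{proof}
Let $s<2^a$ code $\{i<a\mid M\vDash\neg H(i)\}$, so that $s\in I$. Let $\pi(s)$ be $\forall i\in s\,\neg H(i)$. By reflection and overspill, $M\vDash\Con(\IS_k+\pi(\bar s))$ for some nonstandard $k$. Decreasing $k$, we may assume $k\in I$.

By the recursion theorem, let $f(s,k)$ search for a proof in $\IS_k+\pi(\bar s)$ of a sentence $\neg(f(\bar s,\bar k)=\bar\jmath)$, and output the $j$ of the first proof found. Let $\rho(y)$ be $f(s,k)=y$. If $f(s,k)$ were defined in $M$, formalized $\Sigma_1$-completeness would make $\IS_k+\pi(\bar s)$ inconsistent there. So it is undefined, which means that every theory $\IS_k+\pi(\bar s)+\rho(\bar\jmath)$ is consistent in $M$. Apply arithmetized completeness.
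\end{proof}

The third kind solves all old tasks and, if desired, leaves a new one unsolved.

\begin{lemma}\label{verify}
$P_U$ is transcendent. Let $P$ be transcendent, let $M\vDash\PA+\Pi$ be nonstandard, and let $\theta$ be $\forall xP(x)$ or its negation. There is $M'\rhd M$ that satisfies $\Pi$, $\theta$, and $P(x)$ for all $x\in M$.

If $P=P_U$, $\theta$ is the negation, and $b\in M$ is nonstandard, we can arrange that $M'\vDash\Prv_U(\gn{H(\bar\imath)})\wedge\neg H(i)$ for some $i<b$.
\end{lemma}

\begin{proof}
Put $Z_k=\{j<k\mid\neg H(j)\}$ and
\[
X(k,\theta)=\PA+\{P(\bar n)\mid n\text{ a number}\}+\{\neg H(\bar\jmath)\mid j\in Z_k\}+\theta .
\]
For standard $k$, the set $Z_k$ is the same in $M$ as in $\N$. The standard theory $X(k,\theta)$ is consistent, because PA proves each $P(\bar n)$, and $\forall xP(x)$ is true and unprovable in $\PA+\Pi$. Its consistency is a true $\Pi_1$ sentence, so it holds in $M$. By overspill it holds for a nonstandard $k$. Arithmetized completeness gives $M'$, since inside $M$ the index $n$ ranges over all of $M$.

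Now let $P=P_U$, and let $\theta_i$ be $\Prv_U(\gn{H(\bar\imath)})\wedge\neg H(\bar\imath)$. For standard $k$, choose $i$ with $H(\bar\imath)$ provably equivalent to the false sentence $\bigvee_{j\in Z_k}H(\bar\jmath)$. If $X(k,\theta_i)$ were inconsistent, PA would prove $\Prv_U(\gn{H(\bar\imath)})\to H(\bar\imath)$. L\"ob's theorem would give $U\vdash H(\bar\imath)$, contrary to $\Sigma_1$-soundness. As $\theta_i$ refutes $\forall xP_U(x)$, this proves transcendence. It also shows that $M$ satisfies $\exists i<b\ \Con(X(k,\theta_i))$ for all standard $k$. Conclude by overspill as before.
\end{proof}

We code the nodes of all tree models as finite sequences, each beginning with the code of its model, so that $\le$ is the prefix relation. We may assume that these codes are positive and that, provably, a prefix has a code no larger than that of the whole sequence.

\begin{theorem}\label{build}
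Let a tree model be given. Suppose that $P$ is transcendent, or that $P=P_H$ and all leaves are reflexive. There are an arithmetical tree $(M_w)_{w\in W}$ and numbers $t_w\in M_w$ with the following properties.
\begin{enumerate}
\item[(a)] $M_m\vDash G(m)$ for every leaf $m$.
\item[(b)] Let $w\le v$. If $wEv$, then $v\Vdash D(t)$ for all $t\in M_w$. Otherwise $v\nVdash D(t_w)$.
\item[(c)] If $P$ is transcendent, every $M_w$ satisfies $\Pi$, and $M_w\vDash\forall xP(x)$ for reflexive $w$.
\item[(d)] If $P=P_U$, there are $\Sigma_1$ sentences $S_w$ and programs $c_w$, all with parameters in $M_r$, such that $M_v\vDash S_w$ iff $w\le v$, and $c_w$ outputs $t_w$ in $M_w$.
\item[(e)] If $P=P_H$, then $t_r$ is a standard number $n_0$ independent of the tree model.
\end{enumerate}
\end{theorem}

\begin{proof}
All models will be nonstandard. To \emph{label} a model with $v$ means to apply Lemma \ref{label} with $j=v$.

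\medskip\noindent\emph{Transcendent $P$.} Take a nonstandard model of $\PA+\Pi$ in which $\forall xP(x)$ holds iff $r$ is reflexive, and label it with $r$. This is $M_r$. Let $v$ be a child of $w$. If the edge is marked, first extend $M_w$ by Lemma \ref{verify}, making $\forall xP(x)$ true iff $v$ is reflexive. Then, for either kind of edge, label with $v$ to obtain $M_v$.

Unmarked edges join irreflexive nodes, so $M_w\vDash\forall xP(x)$ iff $w$ is reflexive. This gives (a) and (c). Put $t_w=0$ for reflexive $w$, and otherwise choose $t_w$ with $M_w\vDash\neg D(t_w)$. The formula $D$ is equivalent to a $\Sigma_1$ formula, so it is forced exactly where it is true. If $wEv$, every $P(x)$ with $x\in M_w$ is true in $M_v$. Otherwise $w$ is irreflexive and the path to $v$ is unmarked, so $\neg D(t_w)$ is preserved along it. This gives (b).

\medskip\noindent\emph{The case $P=P_U$.} We refine this construction. Fix a nonstandard $b\in M_r$. For every irreflexive $w$ we maintain a number $i_w<b$ such that
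\begin{equation}\label{false}
M_w\vDash\Prv_U(\gn{H(\bar\imath_w)})\wedge\neg H(i_w).
\end{equation}
If $r$ is irreflexive, some $i_r$ satisfies \eqref{false}, and we take $b$ above it.

At each inner node $w$, apply Lemma \ref{switch} with $I=M_r$, $M=M_w$ and $a=b$, obtaining a formula $\rho_w$. On the edge to the $j$-th child, begin with the extension that satisfies $\rho_w(j)$, and then proceed as above. The additional step preserves $\Pi$ and \eqref{false}. Along an unmarked edge we keep $i_w$. Along a marked edge into an irreflexive node, the last part of Lemma \ref{verify} supplies a new number below $b$.

For irreflexive $w$, let $t_w-1$ be the least $U$-proof of $H(\bar\imath_w)$ in $M_w$. Then (a)--(c) hold as before, and $t_w$ is computed from $i_w\in M_r$. Let $S_w$ be the conjunction of the sentences $\rho_u(j)$ along the path to $w$. It holds at all $v\ge w$. If $w\not\le v$, let $u$ be the meet of $w$ and $v$, and let the $j$-th child of $u$ lie below $w$. Then $\rho_u(j)$ fails in $M_v$, because either $v=u$, or $\rho_u$ has a different solution in $M_v$. This gives (d).

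\medskip\noindent\emph{The case $P=P_H$.} Obtain $M_r$ by labelling a nonstandard model of $\PA+\Pi$ with $r$. Keep the model unchanged along unmarked edges. Along a marked edge from $w$ to $v$, perform the applicable step below and then label with $v$.
\begin{enumerate}
\item If $w$ is reflexive, do nothing.
\item If $w$ is irreflexive and no marked edge precedes it, then $M_w=M_r$ satisfies the true $\Pi_1$ sentence $\Con(\PA+\neg\Con(\PA))$. Pass to an extension satisfying $\neg\Con(\PA)$.
\item Otherwise let $I_w$ be the model at the source of the last marked edge before $w$. It is a proper initial segment of $M_w$. Apply Lemma \ref{switch} with $I=M=M_w$, some $a\in M_w\setminus I_w$, and $j=0$.
\end{enumerate}
Each leaf is the root or is entered by a marked edge, so (a) holds.

Suppose the path from $w$ to $v$ has a marked edge. Then $M_w\subseteq I_u$ whenever step 3 is used at a node $u\ge v$, and step 2 is not used there. So for $i\in M_w$ the truth value of $H(i)$ is constant above $v$. If $w=v$ is reflexive, the same holds, since the edges out of $w$ only label. Thus $wEv$ implies $v\Vdash H(i)\vee\neg H(i)$ for all $i\in M_w$. As all extensions are end extensions, $v\Vdash D(t)$ for all $t\in M_w$.

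Suppose $w\le v$ but not $wEv$. Then $v$ is irreflexive and $M_v=M_w$. On a path from $v$ to a leaf, the first marked edge starts at an irreflexive node with model $M_w$. Step 2 or 3 makes some $H(i)$ true, where $i\in M_w$ and $M_w\vDash\neg H(i)$. Hence $v\nVdash H(i)\vee\neg H(i)$. Choosing $t_w$ above these finitely many $i$ gives (b). For $w=r$ only step 2 occurs here, so we can take $t_r=n_0:=i_0+1$, where machine $i_0$ searches for an inconsistency in PA.
\end{proof}

\section{Arithmetical completeness of $IEL^-$ and $IEL$}

Let $B$ be the G\"odel--Gentzen negative translation of $\neg G(0)$. Let $Q(i,x)$ be the negative translation of
\begin{quote}
``$x$ is a node at which $p_i$ holds, and $x$ is a prefix of the $y$ with $G(y)$''.
\end{quote}
Fix any classical valuation $\nu$ of the variables. Let $C_i$ be $\top$ or $\bot$ according to the value $\nu(p_i)$, and put
\begin{equation}\label{atoms}
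A_i\ :=\ \big(B\to\exists x\,Q(\bar\imath,x)\big)\wedge(\neg B\to C_i).
\end{equation}
For $\varphi\in Fm_e$, let $\varphi^\dagger$ be its interpretation with $p_i^\dagger=A_i$ and $F=\K_P$. Since $B$ is false in $\N$, the sentence $A_i$ has truth value $\nu(p_i)$. The choice of $\nu$ will matter only in the next section.

\begin{lemma}\label{truth}
In the arithmetical tree of Theorem \ref{build}, for all $w$ and all sentences $A$,
\begin{equation}\label{key}
w\Vdash\K_PA\ \Leftrightarrow\ w\Vdash D(t_w)\to A\ \Leftrightarrow\ v\Vdash A\text{ whenever }wEv .
\end{equation}
Moreover, $w\Vdash\varphi^\dagger\Leftrightarrow w\vDash\varphi$ for all $\varphi\in Fm_e$.
\end{lemma}

\begin{proof}
Property (b) gives \eqref{key}. By (a) and Lemma \ref{smor}, the root forces $B$. Likewise, $w\Vdash Q(\bar\imath,x)$ iff $x$ is a node satisfying $p_i$ that lies below every leaf above $w$. Here $x$ must be standard, being a prefix of a standard sequence. Since inner nodes branch, $x$ lies below all leaves above $w$ iff $x\le w$. Thus $w\Vdash A_i$ iff $w\vDash p_i$. The rest is an induction on $\varphi$ using \eqref{key}.
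\end{proof}

We say that a logic $\mathcal L$ is \emph{uniformly complete} for $(T,\K_P)$ if $T$ proves all interpretations of theorems of $\mathcal L$ and, for all $\Gamma\cup\{\varphi\}\subseteq Fm_e$,
\begin{equation}\label{unif}
\Gamma\vdash_{\mathcal L}\varphi\ \Leftrightarrow\ T+\Gamma^\dagger\vdash\varphi^\dagger .
\end{equation}
In particular, the theorems of $\mathcal L$ are then exactly the formulas all of whose interpretations are provable in $T$.

\begin{theorem}[Completeness]\label{main}
\mbox{}
\begin{enumerate}
\item[(a)] $IEL$ is uniformly complete for $(\HA,\K_{P_H})$.
\item[(b)] Let $P$ be transcendent and $\HA\subseteq T\subseteq\HA+\Pi$. Then $IEL^-$ is uniformly complete for $(T,\K_P)$, and $IEL$ is uniformly complete for $(T+\Rel_P,\K_P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{sound}, only the direction from right to left in \eqref{unif} remains, and we may assume that $\Gamma$ is finite. Suppose $\Gamma\nvdash\varphi$. Lemma \ref{tree} gives a tree model whose root satisfies $\Gamma$ but not $\varphi$. The root of the corresponding arithmetical tree forces $\HA+\Gamma^\dagger$ but not $\varphi^\dagger$. In case (b) it also forces $\Pi$, since all nodes satisfy $\Pi$. For $IEL$, all leaves then satisfy $\forall xP(x)$, so the root forces $\Rel_P$.
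\end{proof}

\begin{corollary}
For every termination statement $P$, either $\HA+\Pi$ proves $\K_PA\leftrightarrow A$ for all $A$, or $IEL^-$ is uniformly complete for $(\HA+\Pi,\K_P)$.
\end{corollary}

\begin{proof}
If $P$ is not transcendent, PA proves $\forall x(P(x)\vee S)$ for some false $\Sigma_1$ sentence $S$. So does HA, by $\Pi_2$-conservativity \cite{tvd}. Hence $\HA+\Pi\vdash\forall tD(t)$.
\end{proof}

We turn to realizability. Write $e\rz A$ for Kleene's formalized relation ``$e$ realizes $A$'', $e\cdot x$ for partial recursive application, and $\ECT$ for Extended Church's Thesis. A formula is \emph{almost negative} if it has no $\vee$, and has $\exists$ only in front of atomic formulas. We use two facts from \cite[\S3.2]{tro}.
\begin{itemize}
\item For almost negative $A(\vec x)$ there is a partial recursive $g$ such that HA proves $(e\rz A)\to A$ and $A\to g(\vec x){\downarrow}\wedge g(\vec x)\rz A$.
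\item Let $X$ be a set of almost negative sentences. Then $\HA+X+\ECT\vdash A$ iff $\HA+X\vdash\exists e\,(e\rz A)$.
\end{itemize}
The formulas $B$ and $Q$ and the sentences of $\Pi$ are almost negative. So are $D$ and $\Rel_P$ when $P$ is a termination statement.

\begin{lemma}\label{tame}
For $P=P_U$, the root of the arithmetical tree of Theorem \ref{build} forces $\varphi^\dagger\leftrightarrow\exists e\,(e\rz\varphi^\dagger)$ for every $\varphi\in Fm_e$.
\end{lemma}

\begin{proof}
Call a sentence $A$ \emph{tame} if there is $e_A\in M_r$ such that $r$ forces
\[
\text{(i) }\forall e\,((e\rz A)\to A),\qquad
\text{(ii) }A\to e_A\cdot0{\downarrow}\wedge e_A\cdot0\rz A .
\]
Almost negative sentences are tame. Let $A$ and $A'$ be tame. Then $A\wedge A'$ is tame by pairing. So is $A\to A'$: for (ii) use an index of $x\mapsto e_{A'}\cdot0$, and for (i) apply the given realizer to $e_A\cdot0$.

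It remains to treat a sentence $C$ of one of the forms $A\vee A'$, $\exists xQ(\bar\imath,x)$ or $\K_PA$. Condition (i) follows directly from the realizability clauses; for $\K_PA$ use that $D(t)$, when it holds, has a realizer. For (ii), the program $e_C$ contains the finite list of nodes that force $C$. It searches for a node $w$ on the list together with a witness of $S_w$. It then outputs the following.
\begin{itemize}
\item For $A\vee A'$: the tag of a disjunct forced at $w$, read from a finite table, with $e_A\cdot0$ or $e_{A'}\cdot0$.
\item For $\exists xQ(\bar\imath,x)$: the number $w$, with the canonical realizer of $Q(\bar\imath,w)$.
\item For $\K_PA$: the output of $c_w$, with an index of $x\mapsto e_A\cdot0$.
\end{itemize}
By Theorem \ref{build}(d), all parameters of this program lie in $M_r$, so $e_C\in M_r$.

Suppose $v\Vdash C$. The search succeeds in $M_v$, because $M_v\vDash S_v$. The node $w$ that it finds satisfies $w\le v$. Hence $v$ forces, respectively, the selected disjunct, $Q(\bar\imath,w)$, or $D(t_w)\to A$; the last holds by \eqref{key}. Also $c_w$ outputs $t_w$ in $M_v$. In each case $v$ therefore forces that the output is defined and realizes $C$.

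All sentences $\varphi^\dagger$ are built by these operations, so they are tame.
\end{proof}

\begin{theorem}[Completeness for provable realizability]\label{real}
Let $P=P_U$ and $\HA\subseteq T\subseteq\HA+\Pi+\ECT$. Then $IEL^-$ is uniformly complete for $(T,\K_P)$, and $IEL$ is uniformly complete for $(T+\Rel_P,\K_P)$. In particular, for $\varphi\in Fm_e$,
\begin{align*}
\vdash_{IEL^-}\varphi\ &\Leftrightarrow\ \HA\vdash\exists e\,(e\rz\varphi^\dagger),\\
\vdash_{IEL}\varphi\ &\Leftrightarrow\ \HA+\Rel_P\vdash\exists e\,(e\rz\varphi^\dagger).
\end{align*}
\end{theorem}

\begin{proof}
By the deduction theorem we may take $\Gamma=\varnothing$. If $T\vdash\varphi^\dagger$, then $\HA+\Pi\vdash\exists e\,(e\rz\varphi^\dagger)$. By Lemmas \ref{tame} and \ref{truth}, $\varphi$ holds at the root of every tree model. So it is a theorem of $IEL^-$, by Lemma \ref{tree}. For $IEL$, add $\Rel_P$ throughout and use trees with reflexive leaves. Soundness is Theorem \ref{sound}. The displayed equivalences are the case $T=\HA+\ECT$.
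\end{proof}

\section{Arithmetical completeness of logics extending $L5$}

To interpret $\square$ we need theories that are true and have the disjunction property. A classical valuation is extended to $Fm_e$ by reading $K$ as the identity. A set of formulas is \emph{reflecting} if it contains $\theta$ whenever it contains $K\theta$.

\begin{lemma}\label{theory}
Let $\Gamma$ be a prime $IEL$-theory satisfied by the valuation $\nu$, and define $\dagger$ from $\nu$. Suppose that $P=P_H$, or that $P$ is transcendent and $\Gamma$ is reflecting. There is a constructive theory $T$ proving $\Rel_P$ such that, for all $\varphi\in Fm_e$,
\begin{equation}\label{exact}
T\vdash\varphi^\dagger\Leftrightarrow\varphi\in\Gamma,\qquad
\N\vDash\varphi^\dagger\Leftrightarrow\nu\vDash\varphi .
\end{equation}
If $\Gamma$ is r.e.\ and $\nu$ is computable, $T$ is r.e. If $P$ is transcendent, adding any subset of $\Pi$ to $T$ preserves constructivity and \eqref{exact}.
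\end{lemma}

\begin{proof}
Put $n=n_0$ if $P=P_H$, and $n=0$ otherwise. Let
\[
T=\HA+\Rel_P+\Gamma^\dagger+\{D(\bar n)\to\theta^\dagger\mid K\theta\in\Gamma\},
\]
together with the chosen subset of $\Pi$, if any. In $\N$ every $D(t)$ is true, so $\K_PA$ is equivalent to $A$ there. This gives the second half of \eqref{exact} and the truth of $T$.

Suppose $T\vdash\varphi^\dagger$. Let $\Phi$ consist of the subformulas of $\varphi$ and of the finitely many members of $\Gamma$ that give rise to axioms used in the proof. Apply Lemma \ref{tree} to $\Gamma$ and $\Phi$, and then Theorem \ref{build}. The root forces all axioms used. For an axiom $D(\bar n)\to\theta^\dagger$, this follows from \eqref{key} and $t_r=n_0$ if $P=P_H$, and from $\theta\in\Gamma$ otherwise. Hence $r\vDash\varphi$, so $\varphi\in\Gamma$. This proves \eqref{exact}.

For the disjunction and existence properties we use Aczel's slash for $T$ \cite[\S3.5]{tvd}. An atomic sentence is slashed iff it is provable. The clauses for $\wedge,\vee,\exists$ are the classical truth clauses, with numerals as witnesses. The clauses for $\to$ and $\forall$ are the classical ones plus provability of the whole sentence. Slashed sentences are provable. If all axioms of $T$ beyond HA are slashed, so are all its theorems, and both properties follow. Since $T$ is consistent, provable negations and provable negative sentences are slashed. This takes care of $\Rel_P$ and of the axioms from $\Pi$.

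We show by induction that $\varphi^\dagger$ is slashed for every $\varphi\in\Gamma$. In \eqref{atoms}, the second conjunct is negative, and the premise $B$ of the first is false and so not slashed. Thus $A_i$ is slashed if it is provable. Conjunction is immediate, and disjunction uses primeness. If $\alpha\to\beta\in\Gamma$ and $\alpha^\dagger$ is slashed, then $\alpha\in\Gamma$ by \eqref{exact}. So $\beta\in\Gamma$, and $\beta^\dagger$ is slashed.

Finally let $K\theta\in\Gamma$. If $D(\bar n)$ is slashed, then $T\vdash\theta^\dagger$, so $\theta\in\Gamma$ and $\theta^\dagger$ is slashed. Hence the axiom $D(\bar n)\to\theta^\dagger$ is slashed, and with it $(K\theta)^\dagger$. This also covers the remaining axioms of $T$.
\end{proof}

A \emph{diagram} is a triple $(\Phi,S,\nu)$ with the following properties: $\Phi\subseteq Fm_e$ is finite and closed under subformulas; $S\subseteq\Phi$ contains all its $IEL$-consequences in $\Phi$ and a disjunct of each of its disjunctions; and $\nu$ is a valuation of the variables of $\Phi$ that satisfies $S$. The set of diagrams is decidable.

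\begin{lemma}\label{diagram}
Let $(\Phi_j,S_j,\nu_j)$ be diagrams in pairwise disjoint sets of variables. The $IEL$-theory $\Gamma$ generated by $\bigcup_jS_j$ is prime, is satisfied by any valuation extending all $\nu_j$, and has $\Gamma\cap\Phi_j=S_j$ for all $j$. If all $S_j$ are reflecting, so is $\Gamma$.
\end{lemma}

\begin{proof}
The claim about valuations is clear and shows that $\Gamma$ is consistent. Given a derivation of $\varphi\in\Phi_j$, replace the variables of each other diagram by $\top$ or $\bot$ according to its valuation. In $IEL$, a formula without variables is equivalent to its classical value. So we get a derivation from $S_j$, and $\varphi\in S_j$.

For primeness use the propositional slash for $\Gamma$, declaring variables and formulas $K\theta$ slashed iff they belong to $\Gamma$. The axioms of $IEL$ are slashed; for (IntRe) use consistency. The members of $S_j$ are slashed by induction, as in the previous proof. So all of $\Gamma$ is slashed, and $\Gamma$ is prime.

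If the $S_j$ are reflecting, declare instead that $K\theta$ is slashed iff $\theta$ is. Again slashed formulas belong to $\Gamma$, and the axioms and the members of the $S_j$ are slashed. Hence $K\theta\in\Gamma$ implies $\theta\in\Gamma$.
\end{proof}

Let $\Psi$ be a maximal consistent set of one of the four modal systems with $K$. Put $\Gamma_\Psi=\{\theta\in Fm_e\mid\square\theta\in\Psi\}$. For $\varphi\in Fm$, obtain $\varphi^\circ\in Fm_e$ by replacing each outermost subformula $\square\psi$ with $\top$ if it belongs to $\Psi$, and with $\bot$ otherwise.

\begin{lemma}\label{elim}
$\Gamma_\Psi$ is a subset of $\Psi$. It contains the $\square$-free axioms of the system, is closed under Modus Ponens and under prefixing $K$, and contains a disjunct of each of its disjunctions. For all $\varphi\in Fm$,
\[
\varphi\in\Psi\Leftrightarrow\varphi^\circ\in\Psi,\qquad
\square\varphi\in\Psi\Leftrightarrow\varphi^\circ\in\Gamma_\Psi .
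\]
\end{lemma}

\begin{proof}
The set $\Gamma'=\{\theta\in Fm\mid\square\theta\in\Psi\}$ contains all axioms. By (A1)--(A3) it lies in $\Psi$, is closed under Modus Ponens and has the disjunction property. By (CoRe) or (IntCo) it is closed under prefixing $K$. By (A4) and (A5) it contains $\square\psi\leftrightarrow(\square\psi)^\circ$. Replacement of equivalents, using (KBel) under $K$, gives $\varphi\leftrightarrow\varphi^\circ\in\Gamma'$. All assertions follow.
\end{proof}

\begin{theorem}\label{star}
Let $\mathcal L=EL5^*$ and $P=P_H$, or let $\mathcal L=EL5^*+\mathrm{(Ref)}$ and $P$ be transcendent.
\begin{enumerate}
\item[(a)] Every $\mathcal L$-consistent set is true in $\N$ under some interpretation for $(T,\K_P)$, for some constructive $T$ proving $\Rel_P$.
\item[(b)] There is an r.e.\ constructive theory $T$ such that $\mathrm{Log}(T,\K_P)$ is exactly the set of theorems of $\mathcal L$.
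\end{enumerate}
\end{theorem}

\begin{proof}
(a) Extend the set to a maximal consistent $\Psi$, and let $\nu$ make exactly the variables in $\Psi$ true. The set $\Psi$ contains every formula $K\theta\leftrightarrow\theta$, so on $Fm_e$ membership in $\Psi$ is truth under $\nu$. By Lemma \ref{elim}, $\Gamma_\Psi$ is a prime $IEL$-theory satisfied by $\nu$. It is reflecting in the presence of (Ref).

Take $T$ from Lemma \ref{theory} and put $p_i^*=A_i$. By induction, $\varphi^*=(\varphi^\circ)^\dagger$ for all $\varphi$. The step for $\square\psi$ is
\[
T\vdash\psi^*\ \Leftrightarrow\ \psi^\circ\in\Gamma_\Psi\ \Leftrightarrow\ \square\psi\in\Psi .
\]
Hence $\N\vDash\varphi^*$ iff $\varphi\in\Psi$.

(b) Enumerate all diagrams, in the second case only those with reflecting $S$, and rename their variables apart computably. Lemma \ref{diagram} gives an r.e.\ prime theory satisfied by a computable valuation. Let $T$ be the r.e.\ theory that Lemma \ref{theory} assigns to them. By Theorem \ref{sound}, $\mathrm{Log}(T,\K_P)$ contains $\mathcal L$.

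Let $\chi$ be a non-theorem, and take $\Psi$ and $\nu$ as in (a) with $\chi\notin\Psi$. Let $\Phi$ consist of the subformulas of all $\psi^\circ$, for $\psi$ a subformula of $\chi$. The triple $(\Phi,\Gamma_\Psi\cap\Phi,\nu)$, with $\nu$ restricted to $\Phi$, occurs in the enumeration. Interpret each variable of $\chi$ by the sentence assigned to its renamed copy. For $\theta\in\Phi$ we then have $T\vdash\theta^*$ iff $\theta\in\Gamma_\Psi$, and $\N\vDash\theta^*$ iff $\theta\in\Psi$. The induction of (a), restricted to subformulas of $\chi$, gives $\N\nvDash\chi^*$.
\end{proof}

We finally treat the systems without co-reflection. The construction adapts Feferman's device of admitting only those proofs whose axioms pass a consistency test \cite{fef}. For classical modal logic K, compare Kurahashi \cite{kur}.

\begin{theorem}\label{just}
A formula is a theorem of $EL5^-$ (of $EL5$) iff it belongs to $\mathrm{Log}(T,F)$ for every r.e.\ constructive $T$ and every belief operator (respectively knowledge operator) $F$ of a justification predicate for $T$.
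\end{theorem}

\begin{proof}
Soundness is Theorem \ref{sound}(c). Let $\chi$ be a non-theorem, let $\Psi$ be maximal consistent with $\chi\notin\Psi$, and form $\Phi$ as in the previous proof. Put $R=\{\psi\mid K\psi\in\Phi\}$. For $S\subseteq R$ write $KS=\{K\psi\mid\psi\in S\}$. Enlarge $\Phi$ by the formulas
\[
\textstyle\bigwedge S\to\psi,\qquad\bigwedge KS\to K\psi,\qquad K\psi\to\neg\neg\psi\qquad(S\subseteq R,\ \psi\in R)
\]
and their subformulas.

Treat outermost subformulas $K\psi$ as fresh variables. Then $\Phi$, $\Gamma_\Psi\cap\Phi$ and the valuation given by $\Psi$ form a diagram without $K$. Here we use Lemma \ref{elim} and the conservativity of $IEL$ over IPC, which is seen by erasing $K$. This diagram is trivially reflecting. Apply Lemmas \ref{diagram} and \ref{theory} with any transcendent $P$. We obtain an r.e.\ constructive theory $T_0$ and sentences $\theta^\sharp$ for $\theta\in\Phi$, commuting with the propositional connectives, such that
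\begin{equation}\label{sharp}
T_0\vdash\theta^\sharp\Leftrightarrow\theta\in\Gamma_\Psi,\qquad
\N\vDash\theta^\sharp\Leftrightarrow\theta\in\Psi .
\end{equation}
Constructivity and \eqref{sharp} persist when true $\Pi_1$ sentences are added.

By diagonalization, define $T_k=T_0+\{\mathrm{Ok}(\bar\jmath)\mid j<k\}$. Here $\mathrm{Ok}(k)$ is the $\Pi_1$ formula saying that $T_k$ proves none of the finitely many sentences $(\bigwedge S\to\psi)^\sharp$ with $S\subseteq R$, $\psi\in R$ and $(\bigwedge S\to\psi)\notin\Gamma_\Psi$. By induction every $\mathrm{Ok}(\bar k)$ is true. So $T=\bigcup_kT_k$ is r.e., is constructive and satisfies \eqref{sharp}. Define $J$ by
\[
J(\gn A)\ :=\ \bigvee_{S\subseteq R}\Big(({\textstyle\bigwedge}KS)^\sharp\wedge
\exists k\,\big(\mathrm{Ok}(k)\wedge\Prv_{T_k}(\gn{({\textstyle\bigwedge}S)^\sharp\to A})\big)\Big).
\]
If $T\vdash A$, then some $T_k$ proves $A$, and the disjunct $S=\varnothing$ gives $T\vdash J(\gn A)$. Distribution is proved in $T$ by taking the union of two sets $S$ and the larger of two numbers $k$. Thus $J$ is a justification predicate.

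We claim that $T\vdash J(\gn{\psi^\sharp})\leftrightarrow(K\psi)^\sharp$ for $\psi\in R$. From right to left use $S=\{\psi\}$ and $k=0$. Conversely, consider the disjunct for $S$. If $\bigwedge S\to\psi$ is not in $\Gamma_\Psi$, that disjunct is refutable by the definition of $\mathrm{Ok}$. If it is in $\Gamma_\Psi$, so is $\bigwedge KS\to K\psi$, and the disjunct implies $(K\psi)^\sharp$ by \eqref{sharp}. This proves the claim. In the case of $EL5$, the theory $T$ also proves $(K\psi)^\sharp\to\neg\neg\psi^\sharp$. So in both cases $T\vdash F(\psi^\sharp)\leftrightarrow(K\psi)^\sharp$.

Put $p^*=p^\sharp$ for the variables of $\chi$. The operator $F$ respects provable equivalence. So induction gives $T\vdash\varphi^*\leftrightarrow(\varphi^\circ)^\sharp$ for every subformula $\varphi$ of $\chi$, where the step for $\square$ uses \eqref{sharp} and Lemma \ref{elim}. Since $T$ is true and $\chi^\circ\notin\Psi$, we conclude that $\N\nvDash\chi^*$.
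\end{proof}

\section{Final remarks}

We have given arithmetical meanings to both kinds of knowledge discussed in \cite{lew19}. Verification is an operator that uses a sentence, and justification is a predicate that mentions it. In each case the proposed axioms are complete. The results also locate the principle (Ref): it is forced when the tasks are terminating computations, and it is not when they are halting questions.

\medskip
\emph{Over Heyting arithmetic, every transcendent termination statement gives the same logic of belief, $IEL^-$. Adding that none of its tasks is impossible gives the same logic of knowledge, $IEL$.}
\medskip

Three limits should be noted. First, Theorem \ref{real} concerns realizability that is provable intuitionistically. Classically, $\K_{P_U}A$ and $A$ are realizable together. Even without $K$, Rose's formula \cite{rose} shows that IPC is incomplete for classically verified realizability; see \cite{ov} for a related incompleteness in the joint logic of problems and propositions.

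Second, Theorem \ref{just} does not extend to Lewitzka's logic of belief with positive introspection, $E4L5^-$. A justification predicate with provable positive introspection satisfies L\"ob's axiom, which is not a theorem of that system.

Third, the theory in Theorem \ref{star}(b) cannot be HA itself. HA is closed under Harrop's rule and so validates
\[
\square(\neg p\to q\vee s)\to\square(\neg p\to q)\vee\square(\neg p\to s),
\]
which is not a theorem of $EL5^*$. Theorem \ref{main} determines which formulas $\square\varphi$ with $\varphi\in Fm_e$ belong to $\mathrm{Log}(\HA,\K_{P_H})$. We leave open the axiomatization of that whole logic.

\end{document}
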